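\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\nD}[1]{\Vert #1\Vert_{\Delta}}
\newcommand{\nS}[1]{\Vert #1\Vert_{\circ}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}

\title{The quantum query complexity of structure learning\\ of Markov random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many times a quantum computer must access samples of a Markov random field (MRF) to learn its graph, when the samples can be read in superposition. Consider an $r$-wise MRF on $n$ binary variables. Suppose that each variable occurs in at most $s\le n$ interactions and that the maximal interactions have strength at least $\eta$. For every fixed order and temperature, the number of queries that is necessary and sufficient is
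\[
\min\left\{\frac{1}{\eta^2},\ \frac{(s\,n^{r+1})^{1/4}}{\eta}\right\}
\]
up to logarithmic factors. The dependence on the dimension is the square root of the one obtained from Grover search. The lower bound is unconditional, and shows that any polynomial improvement on the classical rate $\eta^{-2}$ costs a factor $n^{\Omega(r)}$. The upper bound counts queries and not gates.
\end{abstract}

\section{Introduction}

Two quadratic speedups underlie many quantum algorithms for statistical problems. Grover search examines $M$ candidates in about $\sqrt M$ steps, and amplitude estimation finds a mean to accuracy $\varepsilon$ with about $1/\varepsilon$ queries \cite{Grover,BHMT}. Together they select $k$ out of $M$ means with $\tO(\sqrt{kM}/\varepsilon)$ queries; see Refs.~\cite{GJW,Bae} for recent algorithms of this kind. If all the means refer to one source of samples, they can instead be estimated together with $\tO(\sqrt M/\varepsilon)$ queries, which is optimal for that task at high precision \cite{CHJ,Huggins}.

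Structure learning of a Markov random field (MRF) is a basic problem in which few of many statistics matter. An $r$-wise MRF is a distribution on $\{-1,1\}^n$ whose logarithm is a polynomial of degree at most $r$. The task is to find the pairs of variables that occur in a common monomial. Classical algorithms use a number of samples logarithmic in $n$ and polynomial in $1/\eta$, where $\eta$ is the smallest strength of a maximal monomial \cite{Bresler,VMLC,KM,HKM}. A dependence of at least $\eta^{-2}$ is necessary \cite{SW}.

Zhao, Yang and Rebentrost \cite{ZYR} gave a quantum algorithm for MRFs of bounded degree, built on the Sparsitron of Klivans and Meka \cite{KM}. If $s$ is the resulting bound on the number of monomials per variable, its run time is $\tO(ns+\sqrt{s\,n^{r+1}})$ at fixed $\eta$, and it grows as $\eta^{-14}$. They discuss lower bounds through the conjectured classical hardness of learning sparse parities with noise. This leaves open what quantum access to the samples is worth. Can it give the Heisenberg rate $1/\eta$? At what price in the dimension? Is the square root of Grover search the limit?

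We answer these questions in terms of queries to the samples, where a query returns a whole sample and may be made in superposition over the samples. The first step is classical.

\begin{theorem}[Reduction to signs of means (informal)]
From $\tO(s/\eta)$ samples one can construct a bounded test function for each candidate monomial. The mean of this function has absolute value $\Omega(\eta)$ if the monomial is present, and is much smaller otherwise.
\end{theorem}
Lemmas \ref{lem:pilot} and \ref{lem:test} make this precise. Few of the means are large, and the second step uses this to go below both $\sqrt{kM}/\varepsilon$ and $\sqrt M/\varepsilon$.

\begin{theorem}[Finding all positive means (informal)]
Suppose that $M$ bounded functions of a sample all have means at distance at least $\varepsilon$ from zero, and that at most $k$ of the means are positive. Then all the positive ones can be found with $\tO((kM)^{1/4}/\varepsilon)$ queries.
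\end{theorem}
The formal version is Theorem \ref{thm:search}. The algorithm prepares one quantum state holding reweighted samples. With this state it becomes cheap to test whether a group of functions contains a positive mean, and the same state serves all the tests. We apply the theorem with $k=sn$ and $M=O(n^r)$, and prove a matching lower bound.

\begin{theorem}[Quantum MRF structure learning (informal)]\label{thm:informal}
For $r$-wise MRFs of bounded width with at most $s\le n$ monomials per variable, the quantum query complexity of structure learning is
$\widetilde\Theta\big(\min\{\eta^{-2},(s\,n^{r+1})^{1/4}\eta^{-1}\}\big)$.
\end{theorem}
The two directions are Theorems \ref{thm:upper} and \ref{thm:lower}. For Ising models of bounded degree the second term is $n^{3/4}/\eta$. For Ising models without a degree bound it is $n/\eta$.

Section \ref{sec:prelim} fixes the model. Section \ref{sec:classical} constructs the test functions, and Section \ref{sec:search} gives the quantum subroutine. They are combined in Section \ref{sec:algorithm}. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:discussion} discusses consequences and limitations.

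\section{Notations and preliminaries}\label{sec:prelim}

We fix an order $r\ge2$ and a width $\lambda>0$. The positive constants $c,C$ and those in $O(\cdot)$ may depend on $r$ and $\lambda$, and may change from line to line. Write $[n]=\{1,\dots,n\}$ and $\chi_S(z)=\prod_{u\in S}z_u$.

For a multi-linear polynomial $p=\sum_S\widehat p(S)\chi_S$, let $\Vert p\Vert_1=\sum_S|\widehat p(S)|$ and $\partial_up=\sum_{S\ni u}\widehat p(S)\chi_{S\setminus\{u\}}$. A \emph{monomial of $p$} is a nonempty set $S$ with $\widehat p(S)\neq0$. It is \emph{maximal} if no other monomial of $p$ contains it. The MRF of $p$ is the distribution $\D_p(z)\propto e^{p(z)}$ on $\{-1,1\}^n$. Its graph joins two variables if some monomial contains both.

\begin{defn}[Class of MRFs]
The class $\mathcal C(n,s,\eta)$ consists of the $\D_p$ with $\deg p\le r$ such that
\begin{enumerate}
\item $\Vert\partial_up\Vert_1\le\lambda$ for every $u$;
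\item every maximal monomial $S$ has $|\widehat p(S)|\ge\eta$;
\item every variable lies in at most $s$ monomials.
\end{enumerate}
\end{defn}
The first two conditions are those of Refs.~\cite{KM,ZYR}. If the graph has degree $d$, one can take $s=1+\min\{2^d-1,d^{r-1}\}$. For $r=2$ the third condition always holds with $s=n$.

\begin{defn}[Quantum access to samples]
Let $\Omega$ be a finite set of bit strings. A query to a list $x=(x_1,\dots,x_m)\in\Omega^m$ is the unitary $\ket i\ket y\mapsto\ket i\ket{y\oplus x_i}$. A learner chooses $m$ and may query a list of $m$ independent samples. We write $Q(n,s,\eta)$ for the least number of queries with which a learner outputs the graph of every MRF in $\mathcal C(n,s,\eta)$ with probability at least $2/3$.
\end{defn}

We use two norms on matrices whose rows and columns are indexed by sets of lists. The norm $\nS A$ is the infimum of $\max_x\Vert u_x\Vert\cdot\max_y\Vert v_y\Vert$ over the factorizations $A_{xy}=\langle u_x,v_y\rangle$. The norm $\nD A$ is the same infimum over the factorizations
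\[
A_{xy}=\sum_{i:\,x_i\ne y_i}\langle u_{x,i},v_{y,i}\rangle,\qquad
u_x=\bigoplus_iu_{x,i},\quad v_y=\bigoplus_iv_{y,i}.
\]
These are $\gamma_2(A)$ and $\gamma_2(A|\Delta)$ of Ref.~\cite{LMRSS}. The second is finite whenever $A_{xy}=0$ for $x=y$.

Let $J$ be the all-ones matrix and $\circ$ the entrywise product. A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal, and it has $\nS A\le1$. Tensor products of factorizations give $\Vert A\circ B\Vert\le\nS A\Vert B\Vert$ for either norm. If $\Vert A^{(\gamma)}\Vert\le1$ for all $\gamma$, direct sums of factorizations and a passage to the limit give, for either norm,
\begin{equation}\label{eq:average}
\Big\Vert\Big(\int u_x(\gamma)v_y(\gamma)A^{(\gamma)}_{xy}\,d\gamma\Big)_{x,y}\Big\Vert
\le\max_x\Vert u_x\Vert_{L^2}\,\max_y\Vert v_y\Vert_{L^2}.
\end{equation}
We need two results from quantum query complexity.

\begin{fact}[{\cite[Theorems 1.1 and 3.4]{LMRSS}}]\label{fact:adv}
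Let $g$ be a function on a subset of $\Omega^m$, and let $F_{xy}=1$ if $g(x)=g(y)$ and $F_{xy}=0$ otherwise. Then $g$ can be computed with error at most $1/3$ using $O(\nD{J-F})$ queries. The implied constant is absolute.
\end{fact}

\begin{fact}[{Group testing \cite[Section 3]{BelovsCGT}}]\label{fact:cgt}
Let $1\le k<M$. There are real vectors $\alpha_{K,G}$, for $K,G\subseteq[M]$ with $|K|\le k$, such that $\sum_G\Vert\alpha_{K,G}\Vert^2\le\pi\sqrt k$ and, for $K\neq K'$,
\[
\sum_{G\text{ meets exactly one of }K,K'}\langle\alpha_{K,G},\alpha_{K',G}\rangle=1 .
\]
\end{fact}

\section{Classical construction of the test functions}\label{sec:classical}

We first estimate the local fields $\partial_up$ roughly. We then divide out the estimated interactions, as in interaction screening \cite{VMLC}. This is arranged so that the error of the estimates enters only at second order, a familiar device in semiparametric statistics \cite{DML}.

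\subsection{Rough estimates of the local fields}

\begin{lemma}\label{lem:pilot}
Let $\D_p\in\mathcal C(n,s,\eta)$, $s\le n$ and $0<\delta<1$. From $O(\min\{s/\delta,1/\delta^2\}\log(n/\delta))$ samples one can find polynomials $q_u$ with $\Vert q_u\Vert_1\le\lambda$ such that, with probability at least $0.9$,
\begin{equation}\label{eq:pilot}
\E_{\D_p}(q_u-\partial_up)^2\le\delta\qquad\text{for all }u\in[n].
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta'=\delta/(7\cosh^4\lambda)$. We use a finite class $\mathcal F_u$ of polynomials of degree less than $r$ and $1$-norm at most $\lambda$, in the variables other than $z_u$. It must contain some $q^*$ with $\E(q^*-\partial_up)^2\le\delta'$. We take the smaller of the following two classes.

The first consists of the polynomials with at most $s$ terms whose coefficients are multiples of $\sqrt{\delta'}/s$. Rounding towards zero gives $q^*$, and $\log|\mathcal F_u|=O(s\log(n/\delta))$. The second consists of the averages of $\lceil\lambda^2/\delta'\rceil$ terms, each equal to $0$ or some $\pm\lambda\chi_S$. Since $\partial_up$ is a convex combination of such terms, independent sampling from this combination gives expected squared error at most $\delta'$. Here $\log|\mathcal F_u|=O(\delta^{-1}\log n)$.

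Let $q_u$ minimize the empirical mean of $(z_u-\tanh q(z))^2$ over $\mathcal F_u$. The conditional mean of $z_u$ given the other variables is $\tanh\partial_up$. Hence the excess loss $\ell_q=(z_u-\tanh q)^2-(z_u-\tanh\partial_up)^2$ has mean $e_q=\E(\tanh q-\tanh\partial_up)^2$. Also $|\ell_q|\le4$ and $\E\ell_q^2\le16e_q$.

With $O(\log(n|\mathcal F_u|)/\delta')$ samples, Bernstein's inequality shows that, with probability at least $0.9$, the empirical mean of $\ell_q$ is within $e_q/2+\delta'$ of $e_q$ for all $u$ and $q$. Comparing $q_u$ with $q^*$ gives $e_{q_u}\le7\delta'$. The derivative of $\tanh$ is at least $\cosh^{-2}\lambda$ on $[-\lambda,\lambda]$, so Eq.~\eqref{eq:pilot} follows.
\end{proof}

\subsection{A test for maximal monomials}

Let $S=\{u_1<\dots<u_l\}$ with $2\le l\le r$, and let $z^{(j)}$ be $z$ with the coordinates $u_1,\dots,u_j$ set to $1$. Define
\[
P_S(z)=\sum_{j=1}^l(z_{u_j}-1)\,\partial_{u_j}p(z^{(j)}),\qquad
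R_S(z)=\sum_{j=1}^l(z_{u_j}-1)\,q_{u_j}(z^{(j)}).
\]
The first sum telescopes to $p(z)-p(z^{(l)})$. Both sums are bounded in absolute value by $2r\lambda$.

Fix the variables outside $S$, and let $\avg$ be the uniform average over the variables in $S$. Let $\Pi$ be the orthogonal projection that removes the components along $1$ and $\chi_S$. It subtracts the conditional average given $\chi_S$, so $|\Pi P_S|,|\Pi R_S|\le4r\lambda$. The test function is
\begin{equation}\label{eq:fS}
f_S=\chi_S\exp(-\Pi R_S-4r\lambda).
\end{equation}
It is determined by the $q_u$ and takes values in $[-1,1]$.

\begin{lemma}\label{lem:test}
Suppose that Eq.~\eqref{eq:pilot} holds and that no monomial of $p$ strictly contains $S$. Then there is a number $\omega_S\ge c_1:=e^{-(8r+1)\lambda}$ such that
\[
\big|\E_{\D_p}f_S-\omega_S\sinh\widehat p(S)\big|\le C_1\delta,
\]
where $C_1\ge1$ depends only on $r$ and $\lambda$.
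\end{lemma}

\begin{proof}
Put $\theta=\widehat p(S)$. For every setting of the variables outside $S$, the coefficient of $\chi_S$ in $p$ is $\theta$, and $\Pi p=\Pi P_S$. So the conditional law of the variables in $S$ has density $\omega\exp(\theta\chi_S+\Pi P_S)$ with respect to the uniform law. The normalization $\omega$ depends on the other variables and lies in $[e^{-(4r+1)\lambda},1]$. With $D=\Pi(P_S-R_S)$ we get
\[
\E f_S=e^{-4r\lambda}\,\E\Big[\omega\avg\big((\sinh\theta+\chi_S\cosh\theta)\,e^{D}\big)\Big].
\]
Write $e^D=1+D+O(D^2)$. The constant term gives $\omega_S\sinh\theta$ with $\omega_S=e^{-4r\lambda}\E\omega$. The linear term vanishes, because $D$ is orthogonal to $1$ and $\chi_S$. For the remainder,
\[
\avg D^2\le\avg(P_S-R_S)^2\le4r\sum_{u\in S}\max(q_u-\partial_up)^2,
\]
where the maximum is over the settings of the variables in $S$. Each setting has conditional probability at least a positive constant. By Eq.~\eqref{eq:pilot}, the right-hand side therefore has expectation $O(\delta)$.
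\end{proof}

\section{Quantum search for all positive means}\label{sec:search}

Let $f_1,\dots,f_M:\Omega\to[-1,1]$ be known functions, let $1\le k<M$, and let $0<\varepsilon\le1$. For $x\in\Omega^m$ write
\[
\bar f_a(x)=\frac1m\sum_{i=1}^mf_a(x_i),\qquad K_x=\{a:\bar f_a(x)>0\}.
\]
Let $X$ be the set of lists with $|K_x|\le k$ and $|\bar f_a(x)|\ge\varepsilon$ for all $a$. We want to compute $K_x$ for $x\in X$. The functions may be correlated in any way. The parameters of the construction are
\begin{equation}\label{eq:param}
L=4\ln\frac{40M^3}{\varepsilon},\qquad b=8L+(kML)^{1/4},\qquad t=\frac b\varepsilon,\qquad
\rho=\min\Big\{1,\frac{b^2}{32LM}\Big\}.
\end{equation}
Note that $\rho\ge1/M$.

The idea is to prepare a state holding a random linear combination $\xi$ of the $f_a$, in which about $\rho M$ coefficients are appreciable, and about $t$ samples drawn with weight $1+\xi$. This costs $O(t)$ queries. In the presence of the state, a group test costs $O(1/(\varepsilon\sqrt\rho))$, and Fact \ref{fact:cgt} charges for $O(\sqrt k)$ tests. The choice of $b$ balances the two costs. This balance resembles that of setup and update in a quantum walk \cite{AmbainisED}, and the reuse of the state resembles the catalysts of Ref.~\cite{BJY}. The proof needs only the Gram matrix of the states.

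\subsection{Reweighted samples}

For $x\in X$ put $\beta_a(x)=t|\bar f_a(x)|\ge b$. Let $\nu_x$ be the joint density of $2M$ independent variables $\gamma=(\gamma_a,\gamma'_a)_{a\in[M]}$, where $\gamma_a$ and $\gamma'_a$ have the gamma distribution with shape $\rho$ and rate $\beta_a(x)$. That is, each has density proportional to $u^{\rho-1}e^{-\beta_a(x)u}$ on $u>0$. Set
\[
\xi(z)=\sum_a(\gamma_a-\gamma_a')f_a(z).
\]
For $|\sigma|\le b/2$ we have
$\E_{\nu_x}e^{\sigma\xi(z)}=\prod_a\big(1-\sigma^2f_a(z)^2/\beta_a(x)^2\big)^{-\rho}\le e^{2\rho M\sigma^2/b^2}\le e^{\sigma^2/(16L)}$.
Taking $\sigma=\pm4L$ gives, for every $z\in\Omega$,
\begin{equation}\label{eq:tail}
\Pr_{\nu_x}\big[|\xi(z)|>1/2\big]\le2e^{-L}.
\end{equation}

Fix a continuously differentiable $h:\mathbb R\to[-1,1]$ with $0\le h'\le1$ and $h(u)=u$ for $|u|\le1/2$. Define
\[
w(z)=1+h(\xi(z)),\qquad d(x,y)=\frac1{2m}\sum_{i:\,x_i\ne y_i}\big(w(x_i)+w(y_i)\big).
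\]
Both depend on $\gamma$. We have $d(x,y)=\frac12\Vert v_x-v_y\Vert^2$ for $v_x=\sum_i\sqrt{w(x_i)/m}\,\ket{i,x_i}$. So for each $\tau\ge0$ the Gaussian kernel $e^{-\tau d(x,y)}$ is a correlation matrix. Let
\[
\Theta_{xy}=\int\sqrt{\nu_x\nu_y}\,d\gamma,\qquad
\Gamma^0_{xy}=\int\sqrt{\nu_x\nu_y}\;e^{-t\,d(x,y)}\,d\gamma .
\]

The matrix $\Theta$ depends on the means in a nonlinear way. The next lemma, proved in Appendix \ref{app:kernel}, completes it to an average of linear phases, of the kind used in gradient and mean estimation \cite{Jordan,CHJ}.

\begin{lemma}\label{lem:complete}
There are a real correlation matrix $\Theta'$ on $X$ and independent symmetric random variables $\omega_1,\dots,\omega_M$ of variance $50\rho$ such that
\[
\Theta_{xy}\Theta'_{xy}=\E_\omega\exp\Big(\frac{\mathrm i}{\varepsilon}\sum_a\omega_a\big(\bar f_a(x)-\bar f_a(y)\big)\Big).
\]
\end{lemma}

We work with the real symmetric matrix $\Gamma=\Gamma^0\circ\Theta'$.

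\subsection{The cost of preparation and of a group test}

\begin{lemma}\label{lem:prepare}
$\nD{J-\Gamma}\le5t$.
\end{lemma}

\begin{proof}
Write $J-\Gamma=(J-\Theta\circ\Theta')+(\Theta-\Gamma^0)\circ\Theta'$.

Since $0\le w\le2$, each of the two sums in $d$ has $\Delta$-norm at most $1$. Entrywise, $1-e^{-td}=\int_0^td\,e^{-\tau d}\,d\tau$, so this matrix has $\Delta$-norm at most $2t$ for every $\gamma$. By Eq.~\eqref{eq:average}, $\nD{\Theta-\Gamma^0}\le2t$.

For the other term, put $\zeta(z)=\varepsilon^{-1}\sum_a\omega_af_a(z)$ and $\bar\zeta(x)=\frac1m\sum_i\zeta(x_i)$. Lemma \ref{lem:complete} gives
\[
1-\Theta_{xy}\Theta'_{xy}=-\mathrm i\int_0^1\E_\omega\Big[e^{\mathrm i\tau\bar\zeta(x)}e^{-\mathrm i\tau\bar\zeta(y)}\,\frac1m\sum_{i:\,x_i\neq y_i}\big(\zeta(x_i)-\zeta(y_i)\big)\Big]d\tau .
\]
For each $\tau$ this is a sum of two factorizations through square-integrable functions of $\omega$. In each of them one side has norm $1$ and the other has squared norm at most $\max_z\E\zeta(z)^2\le50\rho M/\varepsilon^2\le50t^2/32$. Hence $\nD{J-\Theta\circ\Theta'}\le5t/2$.
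\end{proof}

\begin{lemma}\label{lem:group}
Let $G\subseteq[M]$. The submatrix of $\Gamma$ with rows $\{x:K_x\cap G=\emptyset\}$ and columns $\{y:K_y\cap G\ne\emptyset\}$ can be written as $A_G+E_G$, where
\[
\nD{A_G}\le\frac1\varepsilon\sqrt{\frac2\rho},\qquad\nS{E_G}\le\frac1{4\pi M}.
\]
\end{lemma}

\begin{proof}
Multiplication by $\Theta'$ increases neither norm, so it suffices to treat $\Gamma^0$. For each column $y$ choose $a=a(y)\in K_y\cap G$. For every row $x$ we have $\bar f_a(x)<0<\bar f_a(y)$, and hence
\begin{equation}\label{eq:rates}
\beta_a(x)+\beta_a(y)=t\big(\bar f_a(y)-\bar f_a(x)\big).
\end{equation}
Put $\widetilde f_a(z)=\partial w(z)/\partial\gamma_a=f_a(z)h'(\xi(z))$, and define
\[
e_a(x)=\frac1m\sum_{i=1}^m\big(f_a-\widetilde f_a\big)(x_i),\qquad
\ell(x,y)=\frac1m\sum_{i:\,x_i\ne y_i}\widetilde f_{a(y)}(y_i).
\]
The summands of $\ell$ depend only on $y$, so $\nD\ell\le1$ for every $\gamma$. This is the source of the saving: the row vectors do not have to depend on which $a$ was chosen.

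Positions with $x_i=y_i$ do not contribute to a difference of means. Therefore
\[
\frac{\partial d(x,y)}{\partial\gamma_a}=\ell(x,y)+\frac12\big(\bar f_a(x)-e_a(x)-\bar f_a(y)+e_a(y)\big).
\]
Let $H=\sqrt{\nu_x\nu_y}\,e^{-td(x,y)}$. As a function of $\gamma_a$, the factor $\sqrt{\nu_x\nu_y}$ is proportional to $\gamma_a^{\rho-1}e^{-\gamma_a(\beta_a(x)+\beta_a(y))/2}$. By Eq.~\eqref{eq:rates}, the means cancel in the derivative:
\[
\frac{\partial}{\partial\gamma_a}(\gamma_aH)=\rho H-t\gamma_aH\Big(\ell(x,y)-\frac{e_a(x)}2+\frac{e_a(y)}2\Big).
\]
The function $\gamma_aH$ tends to zero as $\gamma_a\to0$ and as $\gamma_a\to\infty$. Integration gives
\begin{equation}\label{eq:parts}
\Gamma^0_{xy}=\frac t\rho\int\sqrt{\nu_x}\,\big(\gamma_a\sqrt{\nu_y}\big)\,e^{-td(x,y)}\Big(\ell(x,y)-\frac{e_a(x)}2+\frac{e_a(y)}2\Big)d\gamma .
\end{equation}

We bound the three terms by Eq.~\eqref{eq:average}. Under $\nu_y$ we have $\E\gamma_a^2\le2\rho/b^2$ and $\E\gamma_a^4\le24/b^4$. Let $A_G$ be the term with $\ell$. Its $\Delta$-norm is at most $(t/\rho)\sqrt{2\rho}/b$, which is the stated bound.

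The other two terms form $E_G$. For every $a$, the quantity $|e_a(x)|$ is at most the fraction of positions with $|\xi(x_i)|>1/2$. By Eq.~\eqref{eq:tail}, its second and fourth moments under $\nu_x$ are at most $2e^{-L}$. Split the term with $e_a(x)$ into $M$ matrices according to the value of $a(y)$. For the term with $e_a(y)$, use $\E[\gamma_a^2e_a(y)^2]\le(\E\gamma_a^4\,\E e_a(y)^4)^{1/2}$. This gives
\[
\nS{E_G}\le\frac t{2\rho}\Big(M\sqrt{2e^{-L}}\,\frac{\sqrt{2\rho}}b+\frac{(48e^{-L})^{1/4}}b\Big)
\le\frac{3M^2e^{-L/4}}\varepsilon=\frac3{40M}\le\frac1{4\pi M}.\qedhere
\]
\end{proof}

\subsection{Combining the group tests}

\begin{theorem}[Finding all positive means]\label{thm:search}
For $x\in X$, the set $K_x$ can be computed with error at most $1/3$ using
$O\big((L+(kML)^{1/4})/\varepsilon\big)$ queries, where $L=4\ln(40M^3/\varepsilon)$. The implied constant is absolute.
\end{theorem}

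\begin{proof}
Let $F_{xy}$ be the indicator of $K_x=K_y$. Extend $A_G$ and $E_G$ by zeros to $X\times X$, and use the vectors of Fact \ref{fact:cgt} to define
\[
A_{xy}=\sum_G\langle\alpha_{K_x,G},\alpha_{K_y,G}\rangle(A_G)_{xy},\qquad
E_{xy}=\sum_G\langle\alpha_{K_x,G},\alpha_{K_y,G}\rangle(E_G)_{xy}.
\]
Tensor the factorizations of Lemma \ref{lem:group} with these vectors and take the direct sum over $G$. We obtain
\[
\nD A\le\frac\pi\varepsilon\sqrt{\frac{2k}\rho}\le8\pi t,\qquad\nS E\le\frac{\pi\sqrt k}{4\pi M}\le\frac14,
\]
where we used $b^2\ge\sqrt{kML}\ge k$.

A set $G$ that meets exactly one of $K_x,K_y$ contributes $\langle\alpha_{K_x,G},\alpha_{K_y,G}\rangle\Gamma_{xy}$ to the $(x,y)$ entry of $A+E+A^{\mathsf T}+E^{\mathsf T}$, and other sets contribute nothing. By Fact \ref{fact:cgt}, this matrix equals $(J-F)\circ\Gamma$. Moreover $E_{xy}=0$ when $K_x=K_y$. Thus
\[
J-F=(J-F)\circ(J-\Gamma)+A+A^{\mathsf T}+(E+E^{\mathsf T})\circ(J-F).
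\]
Both $J$ and $F$ are correlation matrices, so $\nS{J-F}\le2$. By Lemma \ref{lem:prepare},
\[
\nD{J-F}\le10t+16\pi t+\tfrac12\nD{J-F}.
\]
The norm on the left is finite, so it is $O(t)$. Fact \ref{fact:adv} completes the proof.
\end{proof}

\section{Quantum MRF structure learning algorithm}\label{sec:algorithm}

Algorithm \ref{alg} finds the maximal monomials in order of decreasing size. This order, and the candidate sets $F_l$, are taken from Ref.~\cite{ZYR}. Here they ensure that every candidate has coefficient zero or at least $\eta$ in absolute value, which gives the margin required by Theorem \ref{thm:search}.

\begin{algorithm}[ht]
\caption{MRF structure learning by search for positive means}\label{alg}
\begin{algorithmic}[1]
\Require Quantum access to samples of $\D_p\in\mathcal C(n,s,\eta)$.
\State $\varepsilon\gets c_1\eta/8$, \ $\delta\gets\varepsilon/C_1$, \ $\mathcal J\gets\emptyset$.
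\State Read samples classically and compute the $q_u$ of Lemma \ref{lem:pilot}.\label{line:pilot}
\State Let $x$ be a list of $m=O(\varepsilon^{-2}\log n)$ further samples.
\For{$l=r,r-1,\dots,2$}
\State $F_l\gets\{S\subseteq[n]:|S|=l\text{ and no member of $\mathcal J$ contains }S\}$.
\State Find the positive means on $x$ among $\frac12(\pm f_S-4\varepsilon)$, $S\in F_l$, by Theorem \ref{thm:search}.\label{line:search}
\State Add the corresponding sets $S$ to $\mathcal J$.
\EndFor
\Ensure The graph that joins two variables if some member of $\mathcal J$ contains both.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
For $n\ge2$, $1\le s\le n$ and $0<\eta\le1$,
\[
Q(n,s,\eta)\le C\min\Big\{\frac1{\eta^2},\frac{(s\,n^{r+1})^{1/4}}\eta\Big\}\log\frac n\eta .
\]
A list of $O(\eta^{-2}\log(n/\eta))$ samples suffices, and the learner also finds all maximal monomials of size at least two.
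\end{theorem}

\begin{proof}
Eq.~\eqref{eq:pilot} holds with probability at least $0.9$. The list $x$ is independent of the $q_u$. By Hoeffding's inequality, with probability at least $0.9$ the mean of every $f_S$ on $x$ is within $\varepsilon$ of $\E f_S$. Assume both events.

Suppose that, at the start of round $l$, the set $\mathcal J$ consists of the maximal monomials of size greater than $l$. Every monomial lies in a maximal one, so no monomial strictly contains a set $S\in F_l$. Thus $\widehat p(S)=0$, or else $S$ is maximal and $|\widehat p(S)|\ge\eta$. All maximal monomials of size $l$ belong to $F_l$.

By Lemma \ref{lem:test}, the mean of $f_S$ on $x$ has absolute value at most $2\varepsilon$ in the first case and at least $6\varepsilon$ in the second. So all the means in Line \ref{line:search} have absolute value at least $\varepsilon$, and the positive ones correspond exactly to the maximal monomials of size $l$. After padding with constant functions $-1$, Theorem \ref{thm:search} applies with $k=sn$ and $M=2n^r$. A constant number of repetitions reduces its error to $1/(10r)$. By induction on $l$, the output is correct with probability at least $0.7$.

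Line \ref{line:pilot} uses $O(s\eta^{-1}\log(n/\eta))$ queries, and $s\le(sn^{r+1})^{1/4}$ because $s\le n$ and $r\ge2$. The searches use $O((sn^{r+1})^{1/4}\eta^{-1}\log(n/\eta))$ queries. This gives the second term of the minimum. For the first term, use the bound $1/\delta^2$ in Lemma \ref{lem:pilot} and replace the searches by reading all of $x$.
\end{proof}

\section{Lower bound}\label{sec:lower}

We keep the samples in $m$ hidden quantum registers, as in the adversary and compressed oracle methods \cite{AmbainisAdv,Zhandry}. Each register starts in the state $\ket\D=\sum_z\sqrt{\D(z)}\ket z$, and a query with index $i$ is controlled by register $i$. This reproduces a run on independent samples from $\D$. We defer all measurements to the end.

Fix an algorithm with $T\ge1$ queries. Let $\Psi_1,\dots,\Psi_{2T}$ be the joint states immediately before and after the queries in the run on $\D$. For a nonconstant function $\chi$ with values $\pm1$, regarded as a diagonal operator, put
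\[
\bar\chi=\chi-\E_\D\chi,\qquad\ket v=\bar\chi\ket\D,\qquad A=\ket\D\bra v.
\]
An operator on one register that is written without a register index acts on the hidden register selected by the query index. Define
\[
W(\D,\chi)=\sum_{j=1}^{2T}\Vert A\Psi_j\Vert .
\]
We show that detecting the monomial $\chi$ forces $W$ to be large, and that it cannot be large for many monomials at once.

\subsection{Adding one monomial}

To compare two distributions one can rotate $\ket\D$ into $\ket{\D'}$ in every register \cite{BelovsDist}. On its own this gives only $\Omega(1/\eta)$. We multiply the rotation by a truncated likelihood ratio, which cancels most of the effect of a query.

\begin{lemma}\label{lem:two}
Let $\D$ have full support, let $\D'\propto e^{\eta\chi}\D$, and put $W=W(\D,\chi)$ and $W'=W(\D',\chi)$. Let $R\ge1$ and $\theta=R\eta$, and assume $\theta^2T\le1$. If the algorithm distinguishes $\D$ from $\D'$ with error at most $10^{-3}$ on each, then
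\[
1\le C\big(\eta W+\eta\,(e^{-R}+\theta W)\,W'+\eta\theta T\big)
\]
for an absolute constant $C$.
\end{lemma}

\begin{proof}
Note that $\eta\le\theta\le1$ and $\Vert A\Vert\le1$. The operator $B=\bar\chi-A-A^\dagger$ is the compression of $\bar\chi$ to the orthogonal complement of $\ket\D$. So $B\ket\D=0$ and $\Vert B\Vert\le2$. Let $N=\sum_{i=1}^mB_i$, and let $N_-=N-B$ be the sum over the registers that are not selected. The operator $N_-$ commutes with the query and with all operators on the selected register. The operator $\bar\chi$ also commutes with the query.

Define the real functions
\[
\varphi(u)=\ln(1+e^{\theta u-R}),\qquad\sigma(u)=\varphi'(u)/\theta .
\]
Then $0\le\sigma\le\min\{1,\varphi\}$ and $\sigma'=\theta\sigma(1-\sigma)$. In particular $\varphi(u+u')\le e^{2}\varphi(u)$ for $|u'|\le2$.

\emph{Step 1: $N$ is rarely large in the run on $\D$.} Let $Y_j=\Vert\varphi(N)\Psi_j\Vert$. Initially $Y_1=\varphi(0)\le e^{-R}$, and only queries change this quantity. The function $\Phi=\varphi^2$ satisfies $0\le\Phi'\le2\theta\varphi$ and $0\le\Phi''\le4\theta^2\Phi$. Taylor's formula for the commuting operators $N_-$ and $B$ gives
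\[
\Phi(N)=\Phi(N_-)+\Phi'(N_-)\bar\chi-\Phi'(N_-)(A+A^\dagger)+\mathcal R,\qquad
0\preceq\mathcal R\preceq C\theta^2\Phi(N_-).
\]
Consider a query that takes $\Psi_j$ to $\Psi_{j+1}$. It commutes with the first two terms. Also $\Vert\varphi(N_-)\Psi_{j+1}\Vert=\Vert\varphi(N_-)\Psi_j\Vert\le e^2Y_j$. With $a_j=\Vert A\Psi_j\Vert+\Vert A\Psi_{j+1}\Vert$, we get
\[
Y_{j+1}^2\le Y_j^2+C\theta a_jY_j+C\theta^2Y_j^2\le\big((1+C\theta^2)Y_j+C\theta a_j\big)^2 .
\]
Since $\theta^2T\le1$, iteration gives
\begin{equation}\label{eq:Y}
Y_j\le C(e^{-R}+\theta W)\qquad\text{for all }j.
\end{equation}

\emph{Step 2: comparison of the two runs.} The vector $\ket{\D'}$ is proportional to $(1+\chi\tanh(\eta/2))\ket\D$, and hence to $\ket\D+\alpha_0\ket v$ for some $0<\alpha_0\le\eta$. So $\ket{\D'}=U\ket\D$ for the rotation $U=\exp(\alpha(A^\dagger-A))$ with some $0<\alpha\le\eta$. Put
\[
g(u)=\exp\big(\alpha u-\alpha\varphi(u)/\theta\big).
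\]
Since $\varphi(u)\ge\theta u-R$, we have $0<g\le e$. Moreover $g(0)\ge1/2$, $g'=\alpha(1-\sigma)g$, and $|g''|\le C\eta\theta$.

Let $\Psi'_j$ be the states of the run on $\D'$, and follow the overlap
\[
\bra{\Psi'_j}\,U^{\otimes m}g(N)\,\ket{\Psi_j}.
\]
The operator in the middle acts only on the hidden registers, so only queries change the overlap. It starts at $g(0)\ge1/2$. The operator has norm at most $e$ and commutes with the final measurement. At the end, the absolute value of the overlap is therefore at most $2e\sqrt{10^{-3}}<1/4$.

Let $U_-$ be the product of the rotations on the registers that are not selected. Expand $U$ on the selected register, and expand $g(N_-+B)$ around $N_-$. In operator norm,
\[
U^{\otimes m}g(N)=U_-\big[g+g'\bar\chi+\alpha\sigma g\,A^\dagger-\alpha(2-\sigma)g\,A\big]+O(\eta\theta),
\]
where $g,g'$ and $\sigma$ in the bracket are evaluated at $N_-$. The first two terms, and $U_-$, commute with the query. So the change of the overlap in one query is at most the sum, over the states before and after it, of
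\[
C\eta\Vert A\Psi'_j\Vert\,\Vert\sigma(N_-)\Psi_j\Vert+C\eta\Vert A\Psi_j\Vert+C\eta\theta .
\]
Here $\Vert\sigma(N_-)\Psi_j\Vert\le\min\{1,e^2Y_j\}$. The operator $A'$ defined from $\D'$ satisfies $\Vert A-A'\Vert=O(\eta)$, so the first term is at most $C\eta\Vert A'\Psi_j'\Vert Y_j+C\eta^2$. Summing over the queries and using Eq.~\eqref{eq:Y} proves the lemma.
\end{proof}

\subsection{The hard instances}

Take $r$ disjoint blocks of $n'=\lfloor n/r\rfloor$ variables. Let $\mathcal T$ be the family of the $M=(n')^r$ sets with one variable from each block. Call $H\subseteq\mathcal T$ \emph{admissible} if each variable lies in at most $s_0$ of its members and any two members share at most one variable. Let $\D_H$ be the MRF of $\eta\sum_{S\in H}\chi_S$. We will choose the integer $s_0\ge1$ so that
\begin{equation}\label{eq:s0}
s_0\le\min\{s,\,2n'/r\},\qquad s_0\eta\le\min\{\lambda,\,1/(2r)\}.
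\end{equation}
Then $\D_H\in\mathcal C(n,s,\eta)$ for every admissible $H$.

\begin{lemma}\label{lem:bessel}
For every admissible $H$, we have $\sum_{S\in\mathcal T}W(\D_H,\chi_S)^2\le4\cdot2^rr!\,T^2$.
\end{lemma}

\begin{proof}
Flipping one variable changes the conditional laws of at most $(r-1)s_0$ others, each by at most $\eta$ in total variation. These changes sum to at most $1/2$. By path coupling, the Glauber dynamics contracts the Hamming distance by a factor $1-1/(2n)$, so its spectral gap is at least $1/(2n)$ \cite[Theorems 14.6 and 13.1]{LP}. Its Dirichlet form is at most $\frac1n\sum_u\E(\partial_uq)^2$. Hence every polynomial $q$ satisfies
\[
\Var q\le2\sum_u\E(\partial_uq)^2\qquad\text{under }\D_H.
\]
Flipping all variables in two blocks preserves $\D_H$. So $\E\chi_I=0$ whenever $I$ is a nonempty proper subset of a member of $\mathcal T$. For $q=\sum_{S\in\mathcal T}\widehat q(S)\chi_S$, all derivatives of orders $1,\dots,r-1$ therefore have mean zero. Applying the inequality $r$ times gives $\Var q\le2^rr!\sum_S\widehat q(S)^2$.

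The covariance matrix of the $\chi_S$ is the Gram matrix of the vectors $\ket{v_S}=\bar\chi_S\ket{\D_H}$. Thus $\sum_S\ket{v_S}\bra{v_S}\preceq2^rr!\,I$, and the corresponding operators $A_S$ satisfy $\sum_S\Vert A_S\Psi_j\Vert^2\le2^rr!$ for each $j$. The Cauchy--Schwarz inequality over the $2T$ values of $j$ finishes the proof.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There are constants $c,n_0,\eta_0>0$, depending only on $r$ and $\lambda$, such that for $n\ge n_0$, $1\le s\le n$ and $0<\eta\le\eta_0$,
\[
Q(n,s,\eta)\ge\frac c{\log^2n}\,\min\Big\{\frac1{\eta^2},\frac{(s\,n^{r+1})^{1/4}}\eta\Big\}.
\]
\end{theorem}

\begin{proof}
Let $s_0=\max\{1,\lfloor c_0\min\{s,1/\eta\}\rfloor\}$. For small $c_0,\eta_0$ and large $n_0$, Eq.~\eqref{eq:s0} holds. Put $k=\lfloor s_0n'/(4r)\rfloor=\Theta(s_0n)$.

Let $H$ be admissible with $|H|<k$. In each block, at most $k/s_0\le n'/(4r)$ variables lie in $s_0$ members of $H$. So at most a quarter of the sets in $\mathcal T$ contain such a variable. The fraction of sets that share two variables with a member of $H$ is at most $\binom r2k/(n')^2\le1/4$. Hence at least $M/2$ sets can be added to $H$ without losing admissibility. In particular, admissible families of size $k$ exist, and $k\le M$.

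Choose $(H,S)$ uniformly among the pairs for which $|H|=k-1$ and $H'=H\cup\{S\}$ is admissible of size $k$. Given $H$, the set $S$ is uniform over at least $M/2$ choices. Given $H'$, it is uniform over $k$ choices. For $W=W(\D_H,\chi_S)$ and $W'=W(\D_{H'},\chi_S)$, Lemma \ref{lem:bessel} gives
\[
\E W^2\le CT^2/M,\qquad\E(W')^2\le CT^2/k .
\]

Repeating an optimal learner a constant number of times on fresh samples gives a learner with $T=O(Q(n,s,\eta))$ queries and error at most $10^{-3}$. It distinguishes $\D_H$ from $\D_{H'}$, since their graphs differ. Take $R=r\ln n$, so that $e^{-R}\le M^{-1/2}$. If $T>(R\eta)^{-2}$, the theorem holds. Otherwise Lemma \ref{lem:two} applies to every pair, and averaging with the Cauchy--Schwarz inequality gives
\[
1\le C\Big(\frac{\eta T}{\sqrt M}+\frac{R\eta^2T^2}{\sqrt{kM}}+R\eta^2T\Big).
\]
One of the three terms is at least a constant. Since $k\le M$, it follows that
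\[
T\ge\frac cR\min\Big\{\frac1{\eta^2},\frac{(kM)^{1/4}}\eta\Big\}.
\]
Finally, $kM=\Theta(s_0n^{r+1})$. If $s\le1/\eta$, then $s_0=\Theta(s)$. If $s>1/\eta$, then $s_0=\Theta(1/\eta)$ and $n>1/\eta$, so $(kM)^{1/4}\ge c/\eta$. The stated bound follows in both cases.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

Theorems \ref{thm:upper} and \ref{thm:lower} locate the point at which quantum access to samples starts to reduce the number of queries. Up to logarithms, it gives no saving for $\eta\ge(sn^{r+1})^{-1/4}$, and below this value it gives the Heisenberg rate.

The lower bound also applies to run time. Suppose that a quantum algorithm learns $r$-wise MRFs of bounded degree in time $\tO(n^a\eta^{-a'})$ with $a'<2$. Taking $s=1$ and $\eta=n^{-(r+1)/4}$ shows that $a\ge(2-a')(r+1)/4$. This barrier needs no assumption about noisy parities. Learning a local Hamiltonian from its time evolution is different: there the Heisenberg rate is compatible with a total evolution time logarithmic in $n$ \cite{BLMT}.

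Finding the graph is also polynomially harder than fitting it. If a graph of bounded degree is known, the coefficients are determined to accuracy $\eta$ by $O(n)$ local marginal probabilities known to accuracy $c\eta$. These can be estimated with $\tO(\sqrt n/\eta)$ queries \cite{CHJ}. For small $\eta$, finding the graph takes $\widetilde\Omega(n^{3/4}/\eta)$ queries already for Ising models.

The oracle of Ref.~\cite{ZYR} returns one coordinate of one sample. Our queries simulate it, so the lower bound holds in that model too. The upper bound needs superposition over the sample index. With that ability, one of our queries costs $n$ coordinate queries. For bounded degree and small $\eta$, the number of coordinate queries therefore lies between $n^{(r+1)/4}/\eta$ and $n^{(r+5)/4}/\eta$, up to logarithms. The coefficient of $r$ in the exponent is again $1/4$, while the additive constant remains open.

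We have not bounded the number of gates. The algorithm comes from Fact \ref{fact:adv} and uses an exhaustive minimization in Lemma \ref{lem:pilot}, so it does not improve the run time of Ref.~\cite{ZYR} at constant $\eta$. It would be interesting to know how much of the fourth root survives when gates are counted, and what happens for $r\ge3$ when $s$ is much larger than $n$.

\begin{thebibliography}{99}
\bibitem{Grover} L. K. Grover, A fast quantum mechanical algorithm for database search, STOC (1996).
\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca and A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. 305, 53 (2002).
\bibitem{GJW} M. Gao, Z. Ji and Q. Wang, Quantum approximate $k$-minimum finding, arXiv:2412.16586.
\bibitem{Bae} E. Bae, Query-optimal quantum minimum finding from numerical estimators, arXiv:2611.26606.
\bibitem{CHJ} A. Cornelissen, Y. Hamoudi and S. Jerbi, Near-optimal quantum algorithms for multivariate mean estimation, STOC (2022), arXiv:2111.09787.
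\bibitem{Huggins} W. J. Huggins, K. Wan, J. McClean, T. E. O'Brien, N. Wiebe and R. Babbush, Nearly optimal quantum algorithm for estimating multiple expectation values, Phys. Rev. Lett. 129, 240501 (2022).
\bibitem{Bresler} G. Bresler, Efficiently learning Ising models on arbitrary graphs, STOC (2015).
\bibitem{VMLC} M. Vuffray, S. Misra, A. Y. Lokhov and M. Chertkov, Interaction screening: efficient and sample-optimal learning of Ising models, NeurIPS (2016).
\bibitem{KM} A. Klivans and R. Meka, Learning graphical models using multiplicative weights, FOCS (2017).
\bibitem{HKM} L. Hamilton, F. Koehler and A. Moitra, Information theoretic properties of Markov random fields, and their algorithmic applications, NeurIPS (2017).
\bibitem{SW} N. P. Santhanam and M. J. Wainwright, Information-theoretic limits of selecting binary graphical models in high dimensions, IEEE Trans. Inf. Theory 58, 4117 (2012).
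\bibitem{ZYR} L. Zhao, S. Yang and P. Rebentrost, Quantum algorithm for structure learning of Markov random fields, arXiv preprint (September 2021).
\bibitem{LMRSS} T. Lee, R. Mittal, B. W. Reichardt, R. \v{S}palek and M. Szegedy, Quantum query complexity of state conversion, FOCS (2011), arXiv:1011.3020.
\bibitem{BelovsCGT} A. Belovs, Quantum algorithms for learning symmetric juntas via the adversary bound, Comput. Complexity 24, 255 (2015), arXiv:1311.6777.
\bibitem{DML} V. Chernozhukov et al., Double/debiased machine learning for treatment and structural parameters, Econom. J. 21, C1 (2018).
\bibitem{AmbainisED} A. Ambainis, Quantum walk algorithm for element distinctness, SIAM J. Comput. 37, 210 (2007).
\bibitem{BJY} A. Belovs, S. Jeffery and D. Yolcu, Taming quantum time complexity, Quantum 8, 1444 (2024).
\bibitem{Jordan} S. P. Jordan, Fast quantum algorithm for numerical gradient estimation, Phys. Rev. Lett. 95, 050501 (2005).
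\bibitem{AmbainisAdv} A. Ambainis, Quantum lower bounds by quantum arguments, J. Comput. Syst. Sci. 64, 750 (2002).
\bibitem{Zhandry} M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, CRYPTO (2019).
\bibitem{BelovsDist} A. Belovs, Quantum algorithms for classical probability distributions, ESA (2019).
\bibitem{LP} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. (AMS, 2017).
\bibitem{BLMT} A. Bakshi, A. Liu, A. Moitra and E. Tang, Structure learning of Hamiltonians from real-time evolution, FOCS (2024).
\bibitem{BCR} C. Berg, J. P. R. Christensen and P. Ressel, \emph{Harmonic Analysis on Semigroups} (Springer, 1984), Chapter 3.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:complete}}\label{app:kernel}

A real symmetric kernel $N$ with zero diagonal is of \emph{negative type} if $\sum_{j,j'}\alpha_j\alpha_{j'}N(u_j,u_{j'})\le0$ for all real $\alpha_j$ with $\sum_j\alpha_j=0$. Schoenberg's theorem states that $e^{-\tau N}$ is then positive semidefinite for every $\tau\ge0$ \cite{BCR}.

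Integrating the gamma densities gives
\[
\Theta_{xy}=\prod_a\left(\frac{2\sqrt{\beta_a(x)\beta_a(y)}}{\beta_a(x)+\beta_a(y)}\right)^{2\rho}
=\exp\Big(-\rho\sum_aN_0\big(\bar f_a(x)/\varepsilon,\bar f_a(y)/\varepsilon\big)\Big),
\]
where, for $|u|,|v|\ge1$, Frullani's integral yields
\[
N_0(u,v)=2\ln\frac{|u|+|v|}{2\sqrt{|uv|}}=\int_0^\infty\big(e^{-\sigma|u|}-e^{-\sigma|v|}\big)^2\frac{d\sigma}\sigma .
\]
We compare this kernel with the translation-invariant kernel of negative type
\[
N_1(u,v)=|u-v|-1+e^{-|u-v|}=\frac1\pi\int_{\mathbb R}\frac{1-\cos\omega(u-v)}{\omega^2(1+\omega^2)}\,d\omega .
\]
We claim that $50N_1-N_0$ is of negative type on $\{|u|\ge1\}$.

Let $\psi(u)=|u|$ for $|u|\ge1$ and $\psi(u)=(1+u^2)/2$ otherwise. Let $V(u)$ be the function $\sigma\mapsto e^{-\sigma\psi(u)}-e^{-\sigma}$ in $L^2(d\sigma/\sigma)$. Then $N_0(u,v)=\Vert V(u)-V(v)\Vert^2$. In this space,
\[
\Vert\sigma e^{-\sigma\psi}\Vert=\frac1{2\psi},\qquad\Vert\sigma^2e^{-\sigma\psi}\Vert=\frac{\sqrt{3/8}}{\psi^2}.
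\]
The function $\psi'$ is bounded by $1$ and is $1$-Lipschitz, and $\psi\ge1/2$. So $\Vert V'\Vert\le1/(2\psi)$, and $\Vert V''\Vert\le2/\psi$ almost everywhere. Since $\int\psi^{-2}\le10$, we have $\int_{\mathbb R}(\Vert V'\Vert^2+\Vert V''\Vert^2)\le50$.

If $\sum_j\alpha_j=0$, the step function $a(u)=\sum_{j:\,u_j>u}\alpha_j$ has compact support, and $\sum_j\alpha_jV(u_j)=\int aV'$. Plancherel's identity and the Cauchy--Schwarz inequality with weight $1+\omega^2$ give
\[
\Big\Vert\sum_j\alpha_jV(u_j)\Big\Vert^2\le\frac{50}{2\pi}\int_{\mathbb R}\frac{\big|\sum_j\alpha_je^{\mathrm i\omega u_j}\big|^2}{\omega^2(1+\omega^2)}\,d\omega .
\]
The left-hand side is $-\frac12\sum\alpha_j\alpha_{j'}N_0(u_j,u_{j'})$ and the right-hand side is $-25\sum\alpha_j\alpha_{j'}N_1(u_j,u_{j'})$. This proves the claim.

By Schoenberg's theorem,
\[
\Theta'_{xy}=\exp\Big(-\rho\sum_a(50N_1-N_0)\big(\bar f_a(x)/\varepsilon,\bar f_a(y)/\varepsilon\big)\Big)
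\]
is a correlation matrix. By the theorems of Schoenberg and Bochner, $u\mapsto e^{-50\rho N_1(u,0)}$ is the characteristic function of a symmetric random variable. Its variance is $50\rho$, because $N_1(u,0)=u^2/2+O(|u|^3)$. Taking the $\omega_a$ to be independent copies of this variable gives the stated formula for $\Theta\circ\Theta'$. \qed

\end{document}
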